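\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\ngl}{\mathrm{neg}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Mean Field Analysis of Neural Networks over Long Training Times:\\ A Central Limit Theorem without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

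\begin{document}
\maketitle

\begin{abstract}
We prove a central limit theorem for networks with one hidden layer of $N$ units, trained by stochastic gradient descent for up to order $N^2$ iterations. The classical mean-field theory covers order $N$ iterations. The activation is smooth, the data are bounded with constant conditional label variance, and the initial density is bounded above and below on a convex body. No spectral gap, weight decay or injected noise is used. The centering solves a corrected mean-field equation, whose solution is assumed to stay regular and to have small excess risk. We verify this assumption for $N^{2-\eta}$ iterations whenever the root excess risk of the classical limit is integrable in time, and for order $N^2$ iterations in two classes of problems. Every neuron stays within $N^{-1/2+\eta}$ of its deterministic trajectory. The fluctuations are Gaussian, and their variance contains a term that is absent from the classical theory. It is generated by the Lie brackets of the sample gradients.
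\end{abstract}

\section{Introduction}

Neural networks are routinely trained by stochastic gradient descent (SGD) for many more iterations than they have hidden units. The mean-field theory of networks with one hidden layer describes a shorter regime. With $N$ units and learning rate $\alpha/N$, the law of large numbers \cite{SSlln} (see also \cite{CB,MMN,RV}) and the central limit theorem (CLT) of Sirignano and Spiliopoulos \cite{SSclt} cover $O(N)$ iterations. This paper proves a law of large numbers and a CLT for the same algorithm over as many as $O(N^2)$ iterations. We require that the labels have constant conditional variance and that the solution of a deterministic equation stays regular.

The fluctuation equation in \cite{SSclt} contains a second-order Taylor remainder and a term that is quadratic in the fluctuation. Both vanish on the time scale studied there. Over $N^2$ iterations with noisy labels, their natural size is $\sqrt N$ times that of the fluctuation itself. We show that they add up to a deterministic drift and a new martingale. The drift corrects the mean-field equation. The martingale is a third source of Gaussian randomness, next to the initialization and the sampling noise found in \cite{SSclt}.

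The main obstacle is the lack of a separation of time scales. For a continuous input distribution, the linearized dynamics relax at the eigenvalues of a compact operator. In general there are modes at all speeds between the fast and the slow scale, and averaging theorems for motion near an attracting manifold do not apply. Two observations replace the spectral gap. First, for a smooth activation and a diffuse distribution of neurons, only $N^{o(1)}$ modes matter, and on these modes all smooth norms are equivalent up to factors $N^{o(1)}$. Second, each nonlinear term carries as a factor the relaxation rate of one of its own modes. Removing it by a corrector produces only ratios such as $\lambda_a/(\lambda_a+\lambda_b)$, so no small divisor appears.

Several works extend \cite{SSclt} on bounded intervals of mean-field time, among them \cite{DGMN,GGK,DGL}. We borrow from \cite{DGL} the description of the variance by a backward equation. For long times, \cite{CRBV} studies the fluctuations of gradient flow with $N\to\infty$ taken first, \cite{GB} bounds the output error uniformly in time when the mean-field loss decays quickly, and \cite{GNS} proves uniform concentration for regularized SGD. These works do not give a limit law when the time horizon grows like $N$.

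The correcting drift is the known regularizing effect of label noise, discovered in \cite{BGVV} and related to wide networks in \cite{DB}. For a finite training set, \cite{DML} proves convergence to approximate stationary points of the regularized loss. The papers \cite{LWA,SSP} derive the slow motion from Katzenberger's theorem \cite{Katz}. They fix the number of parameters, assume a spectral gap normal to a manifold of minimizers, and obtain a deterministic limit for label noise. Here the width grows, there is no gap, and we identify the fluctuations around the slow motion. A related diffusion along symmetry directions was computed heuristically in \cite{PK}. The appearance of Lie brackets through L\'evy areas is familiar from homogenization \cite{FGL}, and our correctors are perturbed test functions in the sense of \cite{PSV}.

Write $\theta=(c,w)\in\R^{D}$, $D=1+d$, and $\phi_x(\theta)=c\,\sigma(w\cdot x)$. After $k$ iterations the network has empirical measure $\mu^N_k=\frac1N\sum_{i}\delta_{\theta^i_k}$ and output $\la\phi_x,\mu^N_k\ra$, where $\la f,\mu\ra=\int f\,d\mu$. It is trained by
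\begin{equation}\label{sgd}
\theta^i_{k+1}=\theta^i_k+\eps\big(y_k-\la\phi_{x_k},\mu_k^N\ra\big)\nabla\phi_{x_k}(\theta^i_k),\qquad \eps=\frac{\alpha}{N},
\end{equation}
with $\alpha>0$ fixed. Iteration $k$ corresponds to the time $t_k=k\eps$.

\begin{assumption}\label{A1}
The following hold.
\begin{itemize}
\item $\sigma\in C_b^\infty(\R)$.
\item The samples $(x_k,y_k)$ are i.i.d.\ with a compactly supported law $\pi$, and $\Var(y\mid x)=v$ is a constant.
\item The $\theta^i_0$ are i.i.d.\ and independent of the data. Their law $\mu_0$ is supported on a compact convex set $\Omega_0$, on which it has a density bounded above and away from zero.
\end{itemize}
\end{assumption}

Let $g_*(x)=\E[y\mid x]$. We write $\pi(dx)$ for the law of the input and $\|\cdot\|$ for the norm of $L^2(\pi(dx))$. Apart from its compact support, the input law is arbitrary.

\subsection{Law of Large Numbers}

Define $S(\theta)=\frac v4\int|\nabla\phi_x(\theta)|^2\pi(dx)$. The \emph{corrected mean-field equation} is
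\begin{equation}\label{mf}
\partial_t\rho_t+\operatorname{div}(\rho_t\nabla p_t)=0,\qquad
p_t=\int r_t(x)\phi_x\,\pi(dx)-\eps S,\qquad r_t(x)=g_*(x)-\la\phi_x,\rho_t\ra,
\end{equation}
with $\rho_0=\mu_0$. Thus $\|r_t\|^2$ is the excess risk. Setting $\eps=0$ gives the classical limit, which we denote by $\bar\mu_t$, with residual $\bar r_t$. The usual fixed-point argument along characteristics gives a unique global solution of \eqref{mf}, since $|c|$ grows at most exponentially and the velocity of $w$ is bounded while $c$ is. Let $X_{s,t}$ be the flow of $\nabla p$, and put $X_t=X_{0,t}$, $\Omega_t=X_t(\Omega_0)$ and
\[
\omega(t)=\eps+\sup_{\Omega_t}\big(|\nabla p_t|+|\nabla^2p_t|\big).
\]
We train for $K_N$ iterations, subject to a condition on the deterministic equation alone.

\begin{assumption}\label{A2}
There is $M<\infty$ such that, for all large $N$,
\[
\int_0^{\eps K_N}\omega(t)\,dt\le M,\qquad \int_0^{\eps K_N}\|r_t\|^2dt\le MN^{1/3}.
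\]
\end{assumption}

The first bound says that the flow distorts the support by a bounded amount. It implies $K_N\le M\eps^{-2}$. For a compactly supported probability measure $\rho$, let $\cK(\rho)$ be the integral operator on $L^2(\pi(dx))$ with kernel $\la\nabla\phi_x\cdot\nabla\phi_{x'},\rho\ra$.

\begin{proposition}\label{verify}
Under Assumption \ref{A1}, Assumption \ref{A2} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\int_0^\infty\|\bar r_t\|dt<\infty$, and $K_N\le N^{2-\eta}$ for some $\eta>0$.
\item[(b)] $g_*=0$, $\mu_0$ is invariant under $c\mapsto-c$, and $K_N\le TN^2$, with $T<\infty$ arbitrary.
\item[(c)] $\int_0^\infty\|\bar r_t\|dt<\infty$, all residuals $r_t$ lie in a fixed finite-dimensional space $\mathcal H$ on which the quadratic form of $\cK(\bar\mu_\infty)$ is positive definite, and $K_N\le T_0N^2$. Here $\bar\mu_\infty=\lim_t\bar\mu_t$, and $T_0>0$ is a constant depending on the problem.
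\end{enumerate}
\end{proposition}

The residuals lie in a finite-dimensional space when there are finitely many inputs. They also do when the inputs fill finitely many concentric spheres and the problem is rotation invariant. In that example $\cK$ has in general infinite rank, and the noise excites all of its modes.

\begin{theorem}\label{LLN}
Let Assumptions \ref{A1} and \ref{A2} hold. For all $\eta,L>0$ and all large $N$,
\[
\mathbb P\Big(\max_{k\le K_N}\max_{i\le N}\big|\theta^i_k-X_{t_k}(\theta^i_0)\big|>N^{-1/2+\eta}\Big)\le N^{-L}.
\]
\end{theorem}

\subsection{Main Result: A Central Limit Theorem}

For a function $g$, let $V_g=\nabla g\cdot\nabla$. The commutator
$[V_g,V_{g'}]=(\nabla^2g'\,\nabla g-\nabla^2g\,\nabla g')\cdot\nabla$
is again a first-order operator. Let $(\lambda_a,e_a)$ be the eigenvalues, in decreasing order, and orthonormal eigenfunctions of $\cK(\rho)$, and let $\Phi_a=\int e_a(x)\phi_x\,\pi(dx)$. Define
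\begin{equation}\label{bracket}
\cB(\rho,F)=\sum_{a,b:\ \lambda_a,\lambda_b>0}\frac{\la[V_{\Phi_a},V_{\Phi_b}]F,\rho\ra^2}{\lambda_a+\lambda_b}.
\end{equation}
Given a test function $f$ and $K\le K_N$, let $f_t$, $0\le t\le t_K$, solve
\begin{equation}\label{back}
\partial_tf_t+V_{p_t}f_t=\int q_t(x)\phi_x\,\pi(dx),\qquad q_t(x)=\la V_{\phi_x}f_t,\rho_t\ra,\qquad f_{t_K}=f.
\end{equation}
The variance in our theorem is the deterministic number
\begin{equation}\label{var}
\Sigma_N(f)=\Var_{\mu_0}(f_0)+\alpha\int_0^{t_K}\Var_\pi\big[(y-\la\phi_x,\rho_t\ra)q_t(x)\big]dt+\frac{\alpha v^2}{4}\,\eps\int_0^{t_K}\cB(\rho_t,f_t)\,dt .
\end{equation}

\begin{theorem}\label{CLT}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $K=K(N)\le K_N$ and $\eta^N_K=\sqrt N(\mu^N_K-\rho_{t_K})$. For every $f\in C_b^\infty(\R^D)$, the sequence $\Sigma_N(f)$ is bounded and
\[
\lim_{N\to\infty}\Big|\E\, e^{\mathrm i\la f,\eta^N_K\ra}-e^{-\Sigma_N(f)/2}\Big|=0 .
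\]
\end{theorem}

Since $f$ is arbitrary, finitely many test functions are jointly asymptotically Gaussian. The first two terms of \eqref{var} are the variance of the stochastic partial differential equation of \cite{SSclt}, linearized at $\rho_t$. The third term is new. It is $O(K/N^2)$, so it can be seen only after order $N^2$ iterations. In the following case all terms are explicit.

\begin{corollary}\label{noise}
Let Assumption \ref{A1} hold, with $g_*=0$ and $\mu_0$ invariant under $c\mapsto-c$. Let $\Psi_s$ be the flow of $-\nabla S$, let $\hat\rho_s$ be the image of $\mu_0$ under $\Psi_s$, and let $K=\lfloor T\eps^{-2}\rfloor$ with $T>0$. Then Theorem \ref{LLN} holds with $K_N=K$ and $X_{t_k}=\Psi_{k\eps^2}$. If $f\in C_b^\infty$ is even in $c$, then $\sqrt N\la f,\mu^N_K-\hat\rho_T\ra$ converges in law to a centered Gaussian with variance
\[
\Var_{\hat\rho_T}(f)+\frac{\alpha v^2}{4}\int_0^T\cB(\hat\rho_s,f\circ\Psi_{T-s})\,ds .
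\]
Suppose also that $v>0$, that $\sigma$ is the logistic function, and that the support of the input law contains two nonzero orthogonal vectors. Then the second term is strictly positive for some function $f$ of $w$ alone.
\end{corollary}

In this example the classical limit does not move at all. The neurons nevertheless travel along deterministic paths that do not interact, and their empirical measure fluctuates strictly more than that of independent neurons.

\subsection{Outline of Paper}

Section \ref{norms} introduces the norms and the reduction to $N^{o(1)}$ modes. Section \ref{prelim} expands one step of the algorithm. Section \ref{avg} constructs the correctors and is the core of the proof. Sections \ref{rep} and \ref{ident} represent the fluctuation as a martingale and compute its variance. Section \ref{main} proves the theorems and the corollary, and Section \ref{concl} concludes. The appendices prove an interpolation inequality and Proposition \ref{verify}.

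\section{Smooth Norms near the Support}\label{norms}

Assumptions \ref{A1} and \ref{A2} are in force until the end of Section \ref{main}. Constants $C$ never depend on $N$ or on time. Following \cite{EKY}, we write $A\prec A'$ or $A=\Op(A')$ if, for all $\eta,L>0$ and all large $N$, we have $|A|\le N^\eta A'$ with probability at least $1-N^{-L}$, uniformly in all indices. Polynomially many such bounds hold simultaneously. Exceptional events will arise only from Freedman's inequality \cite{Fr}, in the following form. If $A,A'$ are deterministic, and a martingale started at zero has increments bounded by $A$ and predictable quadratic variation $\Op(A'^2)$, then its maximum is $\Op(A+A')$. All our bounds on single increments hold surely.

On $\Omega_0$, the matrix $\nabla X_t$ and its inverse are bounded by $e^M$. Hence the sets $\Omega_t$ lie in a fixed ball and $\rho_t$ has density at most $C$. Pulling back to the convex set $\Omega_0$ gives
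\begin{equation}\label{geom}
\rho_t(B(\theta,l))\ge l^D/C\quad(\theta\in\Omega_t,\ l\le1),\qquad \Var_{\rho_t}(F)\le C\|\nabla F\|^2_{L^2(\rho_t)} .
\end{equation}
Also $|r_t|\le C$ and $|\partial_tr_t|\le C\omega(t)$. Each derivative of $p_t$ is therefore uniformly bounded on bounded sets, and $\omega\le C$. Let $\Omega_t^l$ be the open $l$-neighborhood of $\Omega_t$.

\begin{lemma}\label{interp}
For integers $0\le m<L$, $l\in(0,1]$ and smooth $F$,
\[
\|F\|_{C^m(\Omega_t^l)}\le C_L\big(l^{-m-D/2}\|F\|_{L^2(\rho_t)}+l^{L-m}\|F\|_{C^L(\Omega^l_t)}\big).
\]
\end{lemma}

The proof is in Appendix \ref{appA}. Call $F=F_N$ \emph{moderate} if, for every $L$ and $\eta>0$, its $C^L$ norm on $\Omega_t^{N^{-\eta}}$ is at most $N^{20}$ for large $N$. Apply the lemma with $l=N^{-\eta'}$, taking first $\eta'\le\eta$ small and then $L$ large. With \eqref{geom} we get, for moderate $F$ and fixed $m$ and $\eta>0$,
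\begin{equation}\label{bern0}
\|F-\la F,\rho_t\ra\|_{C^m(\Omega_t^{N^{-\eta}})}\prec\|\nabla F\|_{L^2(\rho_t)}+N^{-100}.
\end{equation}
In particular all derivatives of $p_t$ of positive order are $\Op(\omega(t))$ on these neighborhoods. The bound on the third derivatives then gives, for large $N$,
\begin{equation}\label{lip}
|\nabla^2p_t|\le2\omega(t)\quad\text{on }\Omega_t^{N^{-\eta}} .
\end{equation}
By \eqref{lip}, used with $\eta/2$, a characteristic that starts within $N^{-\eta}$ of $\Omega_s$ stays within $e^{2M}N^{-\eta}$ of $\Omega_t$. The variational equations and Gronwall's inequality give
\begin{equation}\label{flow}
\|X_{s,t}\|_{C^m(\Omega_s^{N^{-\eta}})}\prec1\qquad(s\le t).
\end{equation}

Fix $\gamma\in(0,1/50]$ and set
\[
\delta_0=N^{-1/2+\gamma},\qquad\delta=N^{-1/2+2\gamma},\qquad\kappa=N^{-8\gamma},\qquad\cE=N^{-1/2-2\gamma}.
\]
Note that $\delta\le\kappa$. Let $\omega_k=\int_{t_k}^{t_{k+1}}\omega(t)dt$, so that $\eps^2\le\omega_k\le C\eps$. Divide the iterations into $O(1/\kappa)$ consecutive \emph{blocks}, on each of which $\sum\omega_k\le2\kappa$. A block has at most $2\kappa\eps^{-2}$ steps.

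Consider a block that starts at step $k_*$ and time $t_*$. Let $U=\Omega_{t_*}^{\sqrt\kappa}$ and
\[
[F]_m=\inf\big\{\|H\|_{C_b^m(\R^D)}:\ H-F\text{ is constant on }U\big\}.
\]
Then $[V_gF]_m\le C[g]_{m+1}[F]_{m+1}$. For $t$ in the block, $\Omega_t$ is within Hausdorff distance $2\kappa$ of $\Omega_{t_*}$. A cutoff at a scale $l\in[4\sqrt\kappa,1]$ shows that $[F]_m\le Cl^{-m}\|F\|_{C^m(\Omega_t^l)}$. We may take $l=N^{-\eta}$ with $\eta$ arbitrarily small, so \eqref{bern0} gives
\begin{equation}\label{bern}
[F]_m\prec\|\nabla F\|_{L^2(\rho_t)}+N^{-100}\qquad\text{for moderate }F .
\end{equation}
For $t\in[t_k,t_{k+1}]$ it follows that
\begin{equation}\label{pbound}
[p_t]_m\prec\omega(t),\qquad[p_t-p_{t_k}]_m\le C\omega_k,\qquad\eps[p_{t_k}]_m\prec\omega_k .
\end{equation}

Within the block, $(\lambda_b,e_b,\Phi_b)$ refer to $\cK(\rho_{t_*})$. Let $n$ be the number of eigenvalues $\lambda_b\ge N^{-20}$. Mode indices $a,b,j$ run from $1$ to $n$ unless stated otherwise. Put
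\[
\psi_b=\lambda_b^{-1/2}\Phi_b,\qquad V_b=V_{\psi_b},\qquad\hat e_b(x)=\la V_b\phi_x,\rho_{t_*}\ra,\qquad R_x=\phi_x-\sum_b\hat e_b(x)\psi_b .
\]
The fields $\nabla\psi_b$ are orthonormal in $L^2(\rho_{t_*})$, and $\hat e_b=\sqrt{\lambda_b}\,e_b$ almost everywhere. Hence $|\hat e_b|\le C$ and
\begin{equation}\label{orth}
\int\hat e_a\hat e_b\,\pi(dx)=\lambda_a1_{a=b},\qquad\int\hat e_b\,\phi_x\,\pi(dx)=\lambda_b\psi_b,\qquad\int\hat e_b\,R_x\,\pi(dx)=0 .
\end{equation}

\begin{lemma}\label{frame}
The $b$-th eigenvalue of $\cK(\rho_t)$ is at most $C_Lb^{-L}$, for every $L$. In each block, for every $m$,
\[
n\prec1,\qquad[\psi_b]_m\prec1,\qquad\sup_x[R_x]_m\prec1,\qquad\int[R_x]_m^2\,\pi(dx)\prec N^{-20}.
\]
The matrix $\bar\Gamma_{ab}(t)=\la V_a\psi_b,\rho_t\ra$ satisfies $\frac{d}{dt}\bar\Gamma\prec\omega(t)$ and $\bar\Gamma=I+\Op(\kappa)$.
\end{lemma}

\begin{proof}
The numbers $\sqrt{\lambda_b}$ are the singular values of $e\mapsto\int e(x)\nabla\phi_x\,\pi(dx)\in L^2(\rho_t)$. This operator maps the unit ball to a set that is bounded in every $C^L$ norm on a fixed cube. Such a set is approximated within $C_Lm^{-L}$ by the $O(m^D)$-dimensional space of polynomial fields of degree $m$. This proves the decay, and hence $n\prec1$ and $\sum_{b>n}\lambda_b\prec N^{-20}$.

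The functions $\psi_b$ and $R_x$ are moderate. In $L^2(\rho_{t_*})$, the gradient of $\psi_b$ has norm one. The gradient of $R_x$ has norm at most $C$, and its squared norm has mean $\sum_{b>n}\lambda_b$. So \eqref{bern} gives the three bounds. Finally, $\bar\Gamma(t_*)=I$ and $\frac d{dt}\bar\Gamma_{ab}=\la V_{p_t}V_a\psi_b,\rho_t\ra$.
\end{proof}

Since $n\prec1$, sums over modes do not affect bounds of the form $\prec$. We use this without comment.

\section{Preliminary Calculations}\label{prelim}

Let $\nu_k=\mu_k^N-\rho_{t_k}$. Let $\mathcal F_k$ be generated by the initialization and the first $k$ samples, and write $\E_k$ for the conditional expectation. Fix an integer $J>D$ with $(D+10)/(J-D)\le\gamma/2$, and let $\|\cdot\|_{-J}$ be the norm dual to $C_b^J(\R^D)$. In each block, including its last time, let $\tilde\theta^i_k=X_{t_*,t_k}(\theta^i_{k_*})$. Define $\tau$ as the first $k\le K_N$ at which
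\begin{equation}\label{stop}
\|\nu_k\|_{-J}>\delta_0\qquad\text{or}\qquad\max_i|\theta_k^i-\tilde\theta^i_k|>\delta ,
\end{equation}
with $\tau=\infty$ if there is none. Before $\tau$, the path $\tilde\theta^i$ follows the flow, except for $O(1/\kappa)$ jumps of size at most $\delta$. By \eqref{lip} and Gronwall's inequality,
\begin{equation}\label{track}
\max_i|\theta^i_k-X_{t_k}(\theta_0^i)|\le C\delta/\kappa\qquad(k<\tau).
\end{equation}
One step moves each point by at most $C\eps$. So for $k\le\tau$ all $\theta^i_k$ and $\tilde\theta^i_k$ lie in the set $U$ of the current block. From now on we consider only steps $k<\tau$.

\subsection{Observables}

Fix a block and a neuron $i$. A \emph{coefficient} is an $\mathcal F_{k_*}$-measurable real sequence $\beta_k$ whose supremum and total variation over the block are surely $\Op(1)$. An \emph{observable} of order $m$ is a process $A_k=A_k[\mathbf h_k]$, where
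\[
A_k[\mathbf h]=\la h,\nu_k\ra+h'(\theta^i_k)-h'(\tilde\theta^i_k),\qquad\mathbf h=(h,h'),
\]
and the test functions $h_k,h_k'$ satisfy the same conditions as a coefficient, in the seminorm $[\cdot]_m$. A coefficient times an observable is an observable. If $m\ge J$, then $A_k\prec\delta$ for $k\le\tau$. We start from observables of order $J+9$ and lose at most five orders in the whole argument, so we stop recording the order. The basic observables are
\[
Z_b=\la\psi_b,\nu_k\ra\prec\delta_0 .
\]

Regard an observable as a function of $(\theta^1_k,\dots,\theta^N_k)$, with $\rho$, $\tilde\theta$ and the coefficients held fixed. With $\varsigma=\eps v/2$, define
\[
D_b=\sum_{i'=1}^N\nabla\psi_b(\theta^{i'})\cdot\nabla_{\theta^{i'}},\qquad
T_bF=\lambda_b(Z_bF-\varsigma D_bF),\qquad\cL=-\sum_bT_bD_b .
\]
Note that $\varsigma\le\delta^2$ for large $N$. For an observable $A$ we have $D_bA=\bar D_bA+A[V_b\mathbf h]$. The second term is an observable, and
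\[
\bar D_bA=\la V_bh,\rho_{t_k}\ra+V_bh'(\tilde\theta^i_k)
\]
is a coefficient. In particular
\begin{equation}\label{Gamma}
\Gamma_{ab}:=D_aZ_b=\la\nabla\psi_a\cdot\nabla\psi_b,\mu^N_k\ra
\end{equation}
is a symmetric matrix, equal to $\bar\Gamma_{ab}$ plus an observable.

A \emph{corrector} is a sum of $\Op(1)$ terms, each of which is a product of two or three observables, or $\varsigma$ times an observable. It is \emph{cubic} if no products of exactly two observables occur.

\subsection{One step of the algorithm}

Put
\[
\zeta_b=\eps\Big[(y_k-\la\phi_{x_k},\mu_k^N\ra)\hat e_b(x_k)-\int r_{t_k}\hat e_b\,\pi(dx)\Big],\qquad
\chi_k=[R_{x_k}]_1+\int[R_x]_1\pi(dx).
\]
By \eqref{sgd} and \eqref{mf}, step $k$ moves every neuron by the vector field
\begin{equation}\label{step}
\eps\nabla p_{t_k}+\sum_b\zeta_b\nabla\psi_b+\eps^2\nabla S+O(\eps\chi_k).
\end{equation}
We have $|\zeta_b|\le C\eps$. Write $y-\la\phi_x,\mu^N_k\ra=(y-g_*(x))+r_{t_k}(x)-\la\phi_x,\nu_k\ra$. Then \eqref{orth} gives $\E_k\zeta_b=-\eps\lambda_bZ_b$, so that $\xi_b=\zeta_b+\eps\lambda_bZ_b$ is a martingale difference. Since the conditional variance of the label is constant,
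\begin{equation}\label{cov}
\E_k[\zeta_a\zeta_b]\ \text{ and }\ \E_k[\xi_a\xi_b]\ \text{ both equal }\ \eps^2v\lambda_a1_{a=b}+\Op\big(\eps^2\|r_{t_k}\|^2+\eps^2\delta^2\big).
\end{equation}

We write $\ngl_k$ for any sum of a martingale difference of size $\Op(\eps^2)$ and a term
\[
\Op\big(\eps\omega_k+\eps\chi_k+\eps^2\|r_{t_k}\|^2+\eps^2\delta^2\big).
\]
The $\chi_k$ are independent and nonnegative, with $\chi_k\prec1$ and $\E\chi_k\prec N^{-10}$. Hence $\sum_k\chi_k\prec1$. Freedman's inequality and Assumption \ref{A2} now give, for any interval of steps before $\tau$,
\begin{equation}\label{neg}
\sum_k\ngl_k\prec N^{-2/3}\le\cE .
\end{equation}

\begin{lemma}\label{ito}
For an observable $A$,
\begin{equation}\label{one}
A_{k+1}-A_k=\eps\cL A+\sum_b\xi_bD_bA+\eps A_k[V_{p_{t_k}}\mathbf h_k]+A_{k+1}[\mathbf h_{k+1}-\mathbf h_k]+\ngl_k .
\end{equation}
For a corrector $G$ and any interval of steps in the block before $\tau$,
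\begin{equation}\label{two}
\sum_k\Big(\eps\cL G+\sum_b\xi_bD_bG+\ngl_k\Big)\prec\delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{step}, \eqref{pbound} and Taylor's formula, the value of a fixed test function $h$ at a neuron changes by
\[
\eps V_{p_{t_k}}h+\sum_b\zeta_bV_bh+\eps^2V_Sh+\frac12\sum_{a,b}\zeta_a\zeta_b\nabla^2h[\nabla\psi_a,\nabla\psi_b]+\Op(\eps\omega_k+\eps\chi_k).
\]
By \eqref{cov}, replacing $\zeta_a\zeta_b$ with $2\eps\varsigma\lambda_a1_{a=b}$ costs $\ngl_k$. By \eqref{orth},
\[
S=\frac v4\sum_b\lambda_b|\nabla\psi_b|^2+\frac v4\int|\nabla R_x|^2\pi(dx).
\]
Up to $\ngl_k$, the third and fourth terms therefore add up to
\[
\eps\varsigma\sum_b\lambda_b\big(\nabla^2\psi_b[\nabla\psi_b,\nabla h]+\nabla^2h[\nabla\psi_b,\nabla\psi_b]\big)=\eps\varsigma\sum_b\lambda_bV_b^2h .
\]
This identity is the reason for the choice of $S$. Along a characteristic of \eqref{mf}, $h$ changes by $\eps V_{p_{t_k}}h+\Op(\eps\omega_k)$. Subtracting, and using $\zeta_b=\xi_b-\eps\lambda_bZ_b$, we obtain \eqref{one}.

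Now freeze the test functions during the step. Each observable changes by $\sum_b\zeta_bD_bA+\Op(\omega_k+\eps\chi_k)$, which is $\Op(\eps)$. By \eqref{cov}, the product of the increments of $A$ and $A'$ is
\[
2\eps\varsigma\sum_b\lambda_bD_bA\,D_bA'+\ngl_k=\eps\big(\cL(AA')-A\cL A'-A'\cL A\big)+\ngl_k .
\]
A product of three increments is $\Op(\eps^3)$, which is of the form $\ngl_k$. Together with \eqref{one}, this shows that $G_{k+1}-G_k$ equals the summand in \eqref{two}, up to $\Op(\delta^2)$ times the sum of $\omega_k$ and the seminorms $[\mathbf h_{k+1}-\mathbf h_k]_J$ of the factors. These quantities have sum $\Op(1)$ over the block. Since $G\prec\delta^2$, telescoping proves \eqref{two}.
\end{proof}

\section{Averaging of the Quadratic Terms}\label{avg}

For an observable $A$, the term $T_bA$ is $\Op(\delta^2)$. Integrating this bound over a time $1/\eps$ gives nothing small. We now show that the integral is a martingale up to an error $\Op(\cE)$.

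Decompose
\begin{equation}\label{slow}
A=\sum_a\beta_aZ_a+W,\qquad\beta=\bar\Gamma^{-1}(\bar D_jA)_{j\le n}.
\end{equation}
By Lemma \ref{frame}, the $\beta_a$ are coefficients. The observable $W$ satisfies $\bar D_jW=0$, so each $D_jW$ is itself an observable. We call such a $W$ \emph{slow}. For a polynomial in the $Z_a$ and in slow observables, $\partial_j$ denotes the formal derivative in $Z_j$. Set
\[
\Lambda_{ab}=\frac{\lambda_a}{\lambda_a+\lambda_b},\qquad G^\circ=WZ_b+\sum_a\Lambda_{ba}\beta_aZ_aZ_b .
\]

\begin{lemma}\label{homol}
For each observable $A$ and each $b$ there is a corrector $G$ such that
\[
T_bA=-\cL G+\Op(\kappa\delta^3),\qquad D_jG=\partial_jG^\circ+\Op(\kappa\delta).
\]
\end{lemma}

\begin{proof}
Write $F\equiv F'$ if $F-F'=\cL G_3+\Op(\kappa\delta^3)$ for a cubic corrector $G_3$. The operators $T_j$ and $\cL$ commute with multiplication by coefficients. So $\equiv$ is preserved by linear combinations of $\Op(1)$ terms with such coefficients.

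\emph{Step 1: $T_b(A'A'')\equiv0$ for any two observables $A',A''$.} Give weight one to the $Z_a$ and to slow observables, and weight two to $\varsigma$. By \eqref{slow}, $F=A'A''$ is a polynomial of weight two. Applied to any variable, $D_j-\partial_j$ gives $\Op(\kappa)$ and $D_j^2$ gives $\Op(1)$. For a polynomial $P$ of weight $m\in\{2,3\}$, the chain rule and $\delta\le\kappa$ then give
\[
D_jP=\partial_jP+\Op(\kappa\delta^{m-1}),\qquad D_j^2P=\partial_j^2P+\Op(\kappa\delta^{m-2}).
\]
Let $\partial_j^*=Z_j-\varsigma\partial_j$ and $\cL_0=-\sum_j\lambda_j\partial_j^*\partial_j$. For $G_3$ of weight three we get
\[
T_bF=\lambda_b\partial_b^*F+\Op(\kappa\delta^3),\qquad\cL G_3=\cL_0G_3+\Op(\kappa\delta^3).
\]
The Hermite polynomials $H_{\mathbf m}=\prod_j(\partial_j^*)^{m_j}1$ satisfy $\cL_0H_{\mathbf m}=-(\mathbf m\cdot\lambda)H_{\mathbf m}$. Expand $F=\sum_{|\mathbf m|\le2}F_{\mathbf m}H_{\mathbf m}$, where $F_{\mathbf m}$ has weight $2-|\mathbf m|$ and does not contain the $Z_a$. Then
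\[
G_3=\sum_{\mathbf m}\frac{\lambda_b}{\lambda_b+\mathbf m\cdot\lambda}F_{\mathbf m}\,\partial_b^*H_{\mathbf m}
\]
solves $-\cL_0G_3=\lambda_b\partial_b^*F$. The ratios lie in $[0,1]$, so $G_3$ is a cubic corrector.

\emph{Step 2: the slow part.} The function $D_j(WZ_b)$ equals $\bar\Gamma_{jb}W$ plus products of two observables. By Step 1, $-\cL(WZ_b)\equiv\sum_j\bar\Gamma_{jb}T_jW$. Therefore
\[
T_bW\equiv-\cL\big(W(\bar\Gamma^{-1}Z)_b\big).
\]

\emph{Step 3: the modes.} Let $P_{ab}=(\lambda_a+\lambda_b)(Z_aZ_b-\varsigma\Gamma_{ab})$. This matrix is symmetric by \eqref{Gamma}, and $T_aZ_b=\Lambda_{ab}P_{ab}$ exactly. As in Step 2,
\[
-\cL(Z_aZ_b)\equiv\sum_j\big(\bar\Gamma_{ja}\Lambda_{jb}P_{jb}+\bar\Gamma_{jb}\Lambda_{ja}P_{ja}\big)=(P+\mathcal CP)_{ab}.
\]
Here $\mathcal C$ is the linear map on symmetric matrices obtained by replacing $\bar\Gamma$ with $\bar\Gamma-I$ in the sum, and we used $\Lambda_{ab}+\Lambda_{ba}=1$. Its norm and its total variation over the block are $\Op(\kappa)$. So $(I+\mathcal C)^{-1}=I+\Op(\kappa)$, and the entries of this inverse are coefficients. Hence
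\[
T_bZ_a\equiv-\Lambda_{ba}\,\cL\big((I+\mathcal C)^{-1}ZZ^\top\big)_{ab}.
\]

Steps 2 and 3 give the first claim. The corrector $G$ is the sum of $G^\circ$, of quadratic terms with coefficients $\Op(\kappa)$, and of a cubic corrector. Applying $D_j$ gives the second claim.
\end{proof}

\begin{proposition}\label{average}
Choose an observable $A$ and a mode $b$ in each block. For any interval of steps before $\tau$,
\[
\sum_k\eps T_bA=\sum_k\sum_j\xi_j\,\partial_jG^\circ+\Op(\cE).
\]
The left side is $\Op(\delta)$. It is $\Op(\cE)$ if the interval lies in one block.
\end{proposition}

\begin{proof}
Apply Lemma \ref{homol} and \eqref{two} in each block, and add. There are $O(1/\kappa)$ blocks and $O(\eps^{-2})$ steps. Replacing $D_jG$ with $\partial_jG^\circ$ changes the sum by a martingale with increments $\Op(\eps\kappa\delta)$. By \eqref{neg} and Freedman's inequality, the total error is
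\[
\Op\big(\delta^2/\kappa+\kappa\delta^3/\eps+\kappa\delta+N^{-2/3}\big)=\Op(\cE).
\]
The remaining martingale has increments $\Op(\eps\delta)$. It is thus $\Op(\delta)$ overall, and $\Op(\delta\sqrt\kappa)=\Op(\cE)$ on one block.
\end{proof}

\section{Martingale Representation of the Fluctuations}\label{rep}

In this section and the next, $K\le K_N$ and $f$ is smooth with $\|f\|_{C_b^{J+10}}\le1$. All bounds are uniform in $K$ and $f$.

\subsection{Bounds on the backward equation}

In each block let $u_b(t)=\la V_bf_t,\rho_t\ra$.

\begin{lemma}\label{adj}
Equation \eqref{back} has a unique solution, and
\begin{equation}\label{energy}
\sup_t\|\nabla f_t\|^2_{L^2(\rho_t)}+\int_0^{t_K}\|q_t\|^2dt\le C .
\end{equation}
In each block,
\[
[f_t]_{J+10}\prec1,\qquad[\partial_tf_t]_{J+9}\prec\omega(t)+\sum_b\lambda_b|u_b(t)|,\qquad\int_{\mathrm{block}}\sum_b\lambda_b|u_b|\,dt\prec1 .
\]
\end{lemma}

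\begin{proof}
Equation \eqref{back} is equivalent to
\begin{equation}\label{duh}
f_t=f\circ X_{t,t_K}-\int_t^{t_K}\!\!\int q_s(x)\,\phi_x\circ X_{t,s}\,\pi(dx)\,ds .
\end{equation}
This gives a linear Volterra equation for $q$ with a continuous kernel, which has a unique solution. Differentiating along characteristics,
\[
\frac d{dt}\|\nabla f_t\|^2_{L^2(\rho_t)}=-2\la\nabla^2p_t[\nabla f_t,\nabla f_t],\rho_t\ra+2\|q_t\|^2 .
\]
Gronwall's inequality, run backward from $t_K$, proves \eqref{energy}.

By \eqref{flow}, the first term of \eqref{duh} has seminorm $[\cdot]_{J+10}\prec1$. The second term is moderate, by \eqref{flow} and $\int\|q_s\|ds\le C\sqrt N$. Its gradient is bounded in $L^2(\rho_t)$, because the gradients of the other two terms are. So \eqref{bern} gives $[f_t]_{J+10}\prec1$.

By \eqref{orth},
\begin{equation}\label{dtf}
\partial_tf_t=-V_{p_t}f_t+\sum_b\lambda_bu_b\psi_b+\int\la V_{R_x}f_t,\rho_t\ra R_x\,\pi(dx).
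\end{equation}
The last term is $\Op(N^{-20})$ in every seminorm. This proves the bound on $\partial_tf_t$, and it also gives $\dot u_b=\sum_j\bar\Gamma_{bj}\lambda_ju_j+\Op(\omega)$. For large $N$, each column of $\bar\Gamma-I$ has $\ell^1$ norm at most $1/2$. Hence, almost everywhere,
\[
\frac d{dt}\sum_b|u_b|\ge\frac12\sum_b\lambda_b|u_b|-\Op(\omega).
\]
Integrate over the block and use $u_b\prec1$.
\end{proof}

Let $\varpi_k=\omega_k+\int_{t_k}^{t_{k+1}}\sum_b\lambda_b|u_b|dt$. During step $k$, each of $f_t$, $p_t$ and $u_b$ varies by $\Op(\varpi_k)$. Moreover $\sum_{k<K}\varpi_k\prec1/\kappa$.

\subsection{The two martingales}

Put $B_{ab}(t)=\la[V_a,V_b]f_t,\rho_t\ra$. With all coefficients evaluated at $t_k$, define
\[
M^1=\sum_{k<K\wedge\tau}\sum_bu_b\,\xi_b,\qquad M^2=\sum_{k<K\wedge\tau}\sum_bm_b\,\xi_b,\qquad m_b=\sum_a\Lambda_{ab}B_{ab}Z_a .
\]

\begin{lemma}\label{repr}
On $\{\tau\ge K\}$ we have $\la f,\nu_K\ra=\la f_0,\nu_0\ra+M^1+M^2+\Op(\cE)$.
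\end{lemma}

\begin{proof}
By Lemma \ref{adj}, $A=\la f_{t_k},\nu_k\ra$ and $A^b=\la V_bf_{t_k},\nu_k\ra$ are observables in each block. Since $D_bA=u_b+A^b$,
\[
\cL A=-\sum_b\lambda_bu_bZ_b-\sum_bT_bA^b .
\]
The measure $\nu_{k+1}-\nu_k$ is $O(\eps)$ on $1$-Lipschitz functions. So \eqref{dtf} gives
\[
\la f_{t_{k+1}}-f_{t_k},\nu_{k+1}\ra=-\eps\la V_{p_{t_k}}f_{t_k},\nu_k\ra+\eps\sum_b\lambda_bu_bZ_b+\Op(\eps\varpi_k).
\]
Insert both formulas in \eqref{one}. The linear drift cancels, and summing over $k$ yields
\[
\la f,\nu_K\ra=\la f_0,\nu_0\ra+M^1+\sum_k\sum_b\big(A^b\xi_b-\eps T_bA^b\big)+\Op(\cE).
\]
Write $A^b=\sum_a\beta_{ab}Z_a+W^b$ as in \eqref{slow}, so that $\beta_{ab}=\la V_aV_bf_{t_k},\rho_{t_k}\ra+\Op(\kappa)$. Apply Proposition \ref{average} to each $T_bA^b$. The total coefficient of $\xi_b$ in the double sum becomes
\[
A^b-W^b-\sum_a(\Lambda_{ba}\beta_{ab}+\Lambda_{ab}\beta_{ba})Z_a=\sum_a\Lambda_{ab}(\beta_{ab}-\beta_{ba})Z_a=m_b+\Op(\kappa\delta).
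\]
The last error contributes a martingale of size $\Op(\kappa\delta)$, and $\kappa\delta\le\cE$.
\end{proof}

The slow observables have cancelled in $m_b$. This is what allows us to improve the trivial bound $M^2\prec\delta$ to $M^2\prec N^{-1/2}$.

\section{Identification of the Variance}\label{ident}

We first show that the series \eqref{bracket} converges and that it is insensitive to freezing the eigenbasis.

\begin{lemma}\label{Bfin}
We have $\cB(\rho_t,F)\le C\|\nabla F\|^2_{L^2(\rho_t)}$. In each block,
\[
\sum_{a,b\le n}\frac{\lambda_a\lambda_b}{\lambda_a+\lambda_b}B_{ab}(t)^2=\cB(\rho_t,f_t)+\Op(\kappa).
\]
\end{lemma}

\begin{proof}
In this paragraph we use the full eigenbasis of $\cK(\rho_t)$. The field $\nabla\Phi_a$ has norm $\sqrt{\lambda_a}$ in $L^2(\rho_t)$, and its derivatives are bounded uniformly in $a$. Lemma \ref{interp}, with $l$ a small power of $\lambda_a\wedge1$ and $L$ large, gives $\|\nabla\Phi_a\|_{C^1(\Omega_t)}\le C\lambda_a^{2/5}$. If $\lambda_a=0$, let $l\to0$. Hence
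\begin{equation}\label{Bab}
\la[V_{\Phi_a},V_{\Phi_b}]F,\rho_t\ra^2\le C(\lambda_a\lambda_b)^{4/5}\|\nabla F\|^2_{L^2(\rho_t)} .
\end{equation}
Since $\lambda_a+\lambda_b\ge(\lambda_a\lambda_b)^{1/2}$, the eigenvalue decay in Lemma \ref{frame} proves the first claim.

Let $\mathsf B(x,x')=\la[V_{\phi_x},V_{\phi_{x'}}]f_t,\rho_t\ra$ and $\cK_s'=\cK(\rho_s)+N^{-10}I$. Using the inner product of $L^2(\pi(dx)\pi(dx'))$, set
\[
Q_s=\big(\mathsf B,(\cK'_s\otimes I+I\otimes\cK'_s)^{-1}\mathsf B\big).
\]
By \eqref{Bab} and the inequality $z^{-1}-(z+z')^{-1}\le z'^{1/10}z^{-11/10}$, we have $Q_t=\cB(\rho_t,f_t)+O(N^{-1})$.

Next expand $Q_{t_*}$ in the eigenbasis of the block. The terms with $a,b\le n$ give the sum in the statement, up to $\Op(N^{-10})$. The other terms total $\Op(N^{10}\int[R_x]_2^2\,\pi(dx))=\Op(N^{-10})$.

Finally, let $\|e\|=1$ and $\Phi=\int e(x)\phi_x\pi(dx)$. By \eqref{bern},
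\[
\big|(e,(\cK'_t-\cK'_{t_*})e)\big|=\big|\la|\nabla\Phi|^2,\rho_t-\rho_{t_*}\ra\big|\le C\kappa[\Phi]_2^2\prec\kappa\,(e,\cK'_{t_*}e).
\]
Inversion reverses the order of positive operators, so $Q_{t_*}=(1+\Op(\kappa))Q_t$.
\end{proof}

\begin{lemma}\label{qv}
Let $\mathcal V_{11},\mathcal V_{22},\mathcal V_{12}$ be the predictable quadratic variations and covariation of $M^1$ and $M^2$. Then $\mathcal V_{11},\mathcal V_{22}\prec N^{-1}$ and $\mathcal V_{12}\prec N^{-1-\gamma}$. On $\{\tau\ge K\}$, the numbers $N\mathcal V_{11}$ and $N\mathcal V_{22}$ equal the second and third terms of \eqref{var}, up to $\Op(N^{-\gamma})$.
\end{lemma}

\begin{proof}
All sums and integrals below stop at step $K\wedge\tau$. Replacing Riemann sums by integrals costs $\Op(\eps\sum\varpi_k)=\Op(\eps/\kappa)$.

Let $\tilde q=\sum_bu_b\hat e_b$, so that $\|\tilde q-q_{t_k}\|\prec N^{-10}$. The conditional variance of an increment of $M^1$ is
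\[
\eps^2\Var_\pi\big[(y-\la\phi_x,\mu^N_k\ra)\tilde q(x)\big]=\eps^2\Var_\pi\big[(y-\la\phi_x,\rho_{t_k}\ra)q_{t_k}(x)\big]+\eps^2\Op\big(\delta\|q_{t_k}\|^2+N^{-10}\big).
\]
The main term is at most $C\eps^2\|q_{t_k}\|^2$. The claims on $\mathcal V_{11}$ follow from \eqref{energy} and $N\eps=\alpha$.

We have $m_b\prec\delta$ and $\sum_k\eps(\|r_{t_k}\|^2+\delta^2)\le CN^{1/3}$. So \eqref{cov} and Lemma \ref{adj} give
\begin{align*}
N\mathcal V_{12}&=\alpha v\sum_k\eps\sum_b\lambda_bu_bm_b+\Op(\delta N^{1/3})\prec\delta/\kappa+\delta N^{1/3},\\
N\mathcal V_{22}&=\alpha v\sum_k\eps\sum_b\lambda_bm_b^2+\Op(\delta^2N^{1/3}).
\end{align*}
The first line proves the bound on $\mathcal V_{12}$. For the second, use $\lambda_b\Lambda_{ab}=\lambda_a\Lambda_{ba}$ and $\lambda_aZ_aZ_j=T_aZ_j+\varsigma\lambda_a\Gamma_{aj}$ to write
\[
\lambda_bm_b^2=\sum_{a,j}\Lambda_{ba}\Lambda_{jb}B_{ab}B_{jb}\big(T_aZ_j+\varsigma\lambda_a\Gamma_{aj}\big).
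\]
The $B_{ab}$ are coefficients. By Proposition \ref{average}, the terms containing $T_aZ_j$ contribute $\Op(\delta)$ to $N\mathcal V_{22}$. Replacing $\Gamma$ with $I$ in the other terms costs $\Op(\kappa)$. After summing over $b$ and symmetrizing in $a$ and $b$, what remains is
\[
\varsigma\sum_{a,b}\frac{\lambda_a^2\lambda_b}{(\lambda_a+\lambda_b)^2}B_{ab}^2=\frac{\eps v}{4}\sum_{a,b}\frac{\lambda_a\lambda_b}{\lambda_a+\lambda_b}B_{ab}^2 .
\]
Lemma \ref{Bfin} and \eqref{energy} complete the proof.
\end{proof}

\section{Proof of the Main Results}\label{main}

\begin{lemma}\label{nostop}
For every $L$ and all large $N$, $\mathbb P(\tau\le K_N)\le N^{-L}$.
\end{lemma}

\begin{proof}
Fix $K\le K_N$ and work on $\{\tau\ge K\}$. We show that both quantities in \eqref{stop} are smaller than their thresholds at step $K$ by a power of $N$. A union bound over $K$ and $i$ then proves the lemma.

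By Lemma \ref{qv} and Freedman's inequality, $M^1,M^2\prec N^{-1/2}$. The term $\la f_0,\nu_0\ra$ is an average of $N$ independent centered variables of size $\Op(1)$, so it obeys the same bound. Lemma \ref{repr} gives
\[
\la f,\nu_K\ra\prec N^{-1/2}\|f\|_{C_b^{J+10}}
\]
uniformly over deterministic smooth $f$. The measure $\nu_K$ is supported in a fixed ball. Cut off a function of unit $C^J_b$ norm outside this ball and expand it in a Fourier series on a larger cube. Its coefficient of index $\mathbf m$ is at most $C(1+|\mathbf m|)^{-J}$. Use the last display for the modes with $|\mathbf m|\le N^{1/(J-D)}$, and the trivial bound for the others. This gives
\[
\|\nu_K\|_{-J}\prec N^{-1/2}N^{(D+10)/(J-D)}+N^{-1}\le2N^{-\gamma/2}\delta_0 .
\]

Next let $A$ be a coordinate of $\theta^i_k-\tilde\theta^i_k$ in a block containing $K$, and decompose it as in \eqref{slow}. Since $A_{k_*}=0$, we have $W_{k_*}\prec\delta_0$. By \eqref{one},
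\[
W_{k+1}-W_k=\sum_j\big(\xi_jD_jW-\eps T_jD_jW\big)-\sum_a(\beta_{a,k+1}-\beta_{a,k})Z_{a,k+1}+\Op(\delta\omega_k)+\ngl_k .
\]
Each $D_jW$ is an observable. By Freedman's inequality and Proposition \ref{average}, the first sum contributes $\Op(\cE)$ over the block. The second contributes $\Op(\delta_0)$, and the remaining terms contribute $\Op(\cE)$. Hence $A_K\prec\delta_0=N^{-\gamma}\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LLN}]
Combine Lemma \ref{nostop} with \eqref{track}. We have $\delta/\kappa=N^{-1/2+10\gamma}$, and $\gamma$ may be taken arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{CLT}]
The three terms of \eqref{var} are bounded, by \eqref{geom}, \eqref{energy} and Lemma \ref{Bfin}. By Lemmas \ref{repr} and \ref{nostop},
\[
\la f,\eta^N_K\ra=\sqrt N\big(\la f_0,\nu_0\ra+M^1+M^2\big)+\Op(N^{-2\gamma}).
\]
Reveal the $N$ initial neurons one at a time, and then the samples. The main term is the final value of a martingale in this filtration. Its increments are surely $\Op(N^{-1/2})$. By Lemma \ref{qv}, its predictable quadratic variation is $\Sigma_N(f)+\Op(N^{-\gamma})$. The martingale CLT \cite[Chapter 3]{HH} gives convergence to a centered Gaussian of variance $\Sigma$ along any subsequence on which $\Sigma_N(f)\to\Sigma$. Every subsequence has a further subsequence of this kind.
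\end{proof}

\begin{proof}[Proof of Corollary \ref{noise}]
By Proposition \ref{verify}(b) and its proof, Assumption \ref{A2} holds and $X_t=\Psi_{\eps t}$. If $F$ is even in $c$, then $V_{\phi_x}F$ is odd in $c$ and has zero mean under $\rho_t$. Hence $f_t=f\circ\Psi_{\eps(t_K-t)}$ solves \eqref{back}, with $q=0$. Substitute $s=\eps t$ in \eqref{var}. Since $\eps t_K=T+O(\eps^2)$, Lemma \ref{Bfin} shows that $\Sigma_N(f)$ converges to the stated variance. Replacing $\rho_{t_K}$ with $\hat\rho_T$ changes the centering by $O(\eps^2)$.

Let $x\perp x'$ be nonzero points of the support, and let $f=x'\cdot w$ for $w$ in a large ball. There $V_{\phi_x}f=0$ and
\[
[V_{\phi_x},V_{\phi_{x'}}]f=|x'|^2\sigma(w\cdot x)\sigma'(w\cdot x')>0 .
\]
By continuity, the kernel $\mathsf B$ in the proof of Lemma \ref{Bfin} is a nonzero element of $L^2$ for all $s$ close to $T$. By \eqref{Bab}, its components with $\lambda_a\lambda_b=0$ vanish. So $\cB(\hat\rho_s,f\circ\Psi_{T-s})>0$ for these $s$.
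\end{proof}

\section{Conclusion}\label{concl}

Under Assumptions \ref{A1} and \ref{A2}, a network of width $N$ keeps a deterministic description with Gaussian fluctuations for up to order $N^2$ iterations of SGD. On this time scale the label noise moves the mean along the corrected equation \eqref{mf}, and it adds the variance \eqref{bracket}. Neither effect depends on a spectral gap.

Three questions are left open. For a general target, we verify Assumption \ref{A2} only up to $N^{2-\eta}$ iterations, and only when the classical limit converges quickly. Reaching $N^2$ in this generality is a regularity problem for \eqref{mf}. We prove that $\Sigma_N(f)$ converges only in the setting of Corollary \ref{noise}. Finally, the identity $T_aZ_b=\Lambda_{ab}P_{ab}$ with $P$ symmetric relies on constant label variance. Without it, we expect the Lie brackets to enter the drift as well.

\appendix

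\section{Proof of Lemma \ref{interp}}\label{appA}

This is a standard consequence of a Remez-type inequality. Fix $\theta\in\Omega_t$, and let $P$ be the Taylor polynomial of $F$ at $\theta$ of degree $L-1$. On $B(\theta,l)$, the derivatives of $F-P$ of order at most $m$ are bounded by $Cl^{L-m}\|F\|_{C^L(\Omega_t^l)}$.

Let $\varrho$ be the density of $\rho_t$. By \eqref{geom}, the function $\varrho(\theta+l\,\cdot)$ on the unit ball belongs to the set $\{0\le g\le C,\ \int g\ge1/C\}$. This set is weak-$*$ compact, and a nonzero polynomial vanishes only on a null set. So $\int Q^2g$ is bounded away from zero, uniformly over such $g$ and over polynomials $Q$ of degree less than $L$ and of unit norm. Rescaling gives
\[
\|P\|_{C^m(B(\theta,l))}\le Cl^{-m-D/2}\|P1_{B(\theta,l)}\|_{L^2(\rho_t)}\le Cl^{-m-D/2}\big(\|F\|_{L^2(\rho_t)}+l^{L+D/2}\|F\|_{C^L(\Omega_t^l)}\big).
\]
Add the two bounds and take the supremum over $\theta$. \qed

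\section{Proof of Proposition \ref{verify}}\label{appB}

Since $\partial_cS$ has the sign of $c$, the characteristics of \eqref{mf} satisfy $\frac d{dt}|c|\le C\|r_t\|$ and $|\dot w|\le C(1+c^2)(\|r_t\|+\eps)$. Therefore, as long as $\int_0^t(\|r_s\|+\eps)ds$ is bounded, the supports stay bounded and
\begin{equation}\label{omr}
\omega(t)\le C(\|r_t\|+\eps).
\end{equation}
We also use the energy identity
\begin{equation}\label{diss}
\frac d{dt}\Big(\frac12\|r_t\|^2+\eps\la S,\rho_t\ra\Big)=-\|\nabla p_t\|^2_{L^2(\rho_t)} .
\end{equation}

\emph{Part (b).} The function $S$ is even in $c$, so its gradient flow preserves the symmetry of $\mu_0$. A symmetric measure has zero output. Hence $X_t=\Psi_{\eps t}$ and $r_t=0$ solve \eqref{mf}, and \eqref{omr} applies.

\emph{Part (a).} Let $\bar X_t$ be the characteristics for $\eps=0$. Their speed on $\Omega_0$ is at most $C\|\bar r_t\|$, so they converge uniformly as $t\to\infty$. In particular $\bar\mu_\infty$ exists. By \eqref{diss}, $\|\bar r_t\|$ is nonincreasing. Being integrable, it is at most $C/t$.

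Put $t_\circ=\eps^{-1/2}$ and $\Delta_t=\|X_t-\bar X_t\|_{L^2(\mu_0)}$. Consider times $t\le t_\circ$ for which $\int_0^t\|r_s-\bar r_s\|ds\le1$. Taylor's formula gives
\[
\la\nabla\phi_x(X_t)\cdot(X_t-\bar X_t),\mu_0\ra=\bar r_t(x)-r_t(x)+O(\Delta_t^2),
\]
and hence
\[
\frac12\frac d{dt}\Delta_t^2\le-\|r_t-\bar r_t\|^2+C\big(\|\bar r_t\|+\|r_t-\bar r_t\|\big)\Delta_t^2+C\eps\Delta_t .
\]
By Gronwall's inequality, $\Delta_t\le C\eps t\le C\sqrt\eps$ and $\int_0^t\|r_s-\bar r_s\|^2ds\le C\eps$. Thus $\int_0^t\|r_s-\bar r_s\|ds\le C\eps^{1/4}$, and for large $N$ these bounds hold up to $t_\circ$. We conclude that
\[
\int_0^{t_\circ}\big(\omega(t)+\|r_t\|+\|r_t\|^2\big)dt\le C,\qquad\|r_{t_\circ}\|^2\le C\eps .
\]

Since $S\ge0$, \eqref{diss} gives $\|r_t\|^2\le C\eps$ for all $t\ge t_\circ$, and $\int_{t_\circ}^\infty\|\nabla p_t\|^2_{L^2(\rho_t)}dt\le C\eps$. The first of these yields the second condition of Assumption \ref{A2}. The proof of \eqref{bern0} uses only a bound on $\int\omega$ up to the current time. So, as long as $\int_{t_\circ}^t\omega\le1$ and $t\le\eps N^{2-\eta}$,
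\[
\int_{t_\circ}^t\omega(s)ds\prec\int_{t_\circ}^t\big(\|\nabla p_s\|_{L^2(\rho_s)}+\eps\big)ds\le C\sqrt{\eps t}\le CN^{-\eta/2}.
\]
This deterministic bound tends to zero, so the integral never reaches $1$.

\emph{Part (c).} Use the estimates of part (a) up to $t_\circ$. They show that $\cK(\rho_{t_\circ})\to\cK(\bar\mu_\infty)$ in operator norm. So there are constants $\lambda,c_0>0$ such that, for large $N$, the form of $\cK(\rho_t)$ is at least $\lambda$ on $\mathcal H$ as long as $\int_{t_\circ}^t\omega\le c_0$. During this time, the equation $\partial_tr_t=-\cK(\rho_t)r_t+\eps\la V_S\phi_x,\rho_t\ra$ and the fact that $r_t\in\mathcal H$ give
\[
\|r_t\|\le C\sqrt\eps\,e^{-\lambda(t-t_\circ)}+C\eps .
\]
By \eqref{omr}, $\int_{t_\circ}^t\omega\le C(\sqrt\eps+\eps t)$. This is less than $c_0$ for $t\le\eps T_0N^2$ if $T_0$ is small, and Assumption \ref{A2} follows. \qed

\medskip
The last argument, with $\eps=0$ and started at time zero, also gives a sufficient condition for the hypotheses of (c). If the residuals lie in $\mathcal H$, it is enough that the form of $\cK(\mu_0)$ be positive definite on $\mathcal H$ and that $\|\bar r_0\|$ be small.

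\end{document}
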